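# A large-neighborhood method for linear optimization with polynomially fewer than $\sqrt n$ Newton systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear optimization problem with $n$ variables and no restriction on the rank, the classical interior-point bound is $O\big(\sqrt n\log\frac{(x^0)^Ts^0}{\varepsilon}\big)$ Newton systems. We show that the exponent $1/2$ in this count is not optimal. We give a randomized algorithm that starts in the standard large neighborhood of the central path and reaches duality gap $\varepsilon$ after an expected number
$$O\Big(n^{1/2-\delta}\log\frac{(x^0)^Ts^0}{\varepsilon}\Big),\qquad \delta=10^{-5},$$
of Newton systems. Each system has a positive diagonal scaling and one right-hand side, and the algorithm has no other access to the problem. Only these systems are counted. Between them the algorithm solves auxiliary convex programs exactly, so no improvement in running time is claimed.

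**Key words.** Linear Optimization, Interior-Point Methods, Large Neighborhoods, Newton Systems, Randomized Algorithms, Oracle Complexity

## 1 Introduction

We first fix notation. Products, quotients and roots of vectors are componentwise, $e$ is the all-one vector, and $e_i$ is a unit vector. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For an index set $S$, its complement is $\bar S$, the coordinate projection is $I_S$, its range is $\mathbb R^S$, and $z_S=I_Sz$.

We consider the linear optimization (LO) problem and its dual,
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$. Interior-point methods (IPMs) obtain their directions from *Newton systems*
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad u^{-1}\Delta x+u\Delta s=r, \tag{1}$$
where the method chooses $u>0$ and $r\in\mathbb R^n$. Let $\mathcal N$ be the large neighborhood $\mathcal N_\infty^-(1/2)$, consisting of the strictly feasible points with $xs\ge \frac{x^Ts}{2n}e$.

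We recall how many systems are known to suffice for reducing the duality gap by a constant factor. Renegar [12] obtained $O(\sqrt n)$. Peng, Terlaky and Zhao [11] asked how far predictor-corrector methods in large neighborhoods, with one system per step, can be improved. They lowered the bound for these methods from $O(n)$ to $O(\sqrt n\log n)$, and Ai and Zhang [1] reached $O(\sqrt n)$.

The randomized method of Lee and Sidford [8] needs $\sqrt m$ systems up to logarithmic factors, which is no gain when $m$ and $n-m$ are of order $n$. Smaller exponents are known for special problems, such as unit-capacity flows [9] and problems with M-matrices [15]. The recent algorithm of Jiang, Kyng and Zöcklein [5] takes few long steps, but it computes a full projection matrix in each. Todd and Ye [13] and Mut and Terlaky [10] proved lower bounds of order $n^{1/3}$ and $n^{1/2-\epsilon}$, respectively, for particular methods.

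To our knowledge, the following is the first bound with an exponent below $1/2$ that needs no assumption on $A$, $b$ or $c$ beyond a starting point.

**Theorem 1.1** *There is a randomized algorithm which, given $(x^0,y^0,s^0)\in\mathcal N$ and $0<\varepsilon\le (x^0)^Ts^0/2$, accesses the problem only through exact solutions of (1) and returns a point of $\mathcal N$ with $x^Ts\le\varepsilon$. The expected number of systems is*
$$O\Big(n^{1/2-10^{-5}}\log\frac{(x^0)^Ts^0}{\varepsilon}\Big).$$

The remaining work consists of linear algebra and explicit convex programs, assumed to be solved exactly. Their data come only from the starting point, earlier solutions of (1), and Gaussian samples. They may cost more than the LO problem itself. The theorem therefore concerns the information that Newton systems provide. We have not tried to optimize the exponent.

The idea is as follows. As long as the directions computed so far do not allow a long step, duality provides an *obstruction*, a vector of $\ell_1$-norm $O(n)$. Newton systems force the obstruction to move by about $\sqrt n$ in the Euclidean norm. It can afford $\sqrt n$ such moves if each is concentrated on a few coordinates. A Gaussian sketch made of $q$ systems predicts these moves, but only until about $q$ coordinates have become large, so a sketch alone gains nothing.

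We show that the same sketches can be used repeatedly. Coordinates that interact with the large ones are neutralized in bulk, at a cost proportional to the square root of their number. This may disturb further coordinates, and an average of many predictors keeps that effect from cascading.

Several ingredients have earlier sources. The $\ell_1$-bound on a long step is classical; see [5]. Reweighting troublesome coordinates appears in [2, 9], and random projections in IPMs appear in [8]. Charging failed steps to the Frobenius norm of a model error is an idea of Karmarkar, O'Carroll and Sidford [6]. Our update of a matrix hypothesis is a perceptron argument in the spirit of [3].

The paper is organized as follows. Section 2 introduces obstructions and a proximity function for them. Section 3 constructs the predictor. Section 4 states the algorithm and proves Theorem 1.1, and Section 5 contains concluding remarks.

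## 2 Neighborhoods and proximity functions

This section has three parts. We first dualize the task of making a long step in $\mathcal N$. We then show how to restrict the obstructions on chosen coordinates, and finally define the function that measures progress.

Until the end of Section 4, $n$ exceeds an absolute constant. We put $R=\lfloor n^{10^{-5}}\rfloor$, so that $R$ dominates all constants and fixed powers of $\log n$, and
$$K=R^{12},\quad \lambda=R^{-51},\quad \theta=R^{-500},\quad L=R^{1100},\quad H=R^{1200},$$
$$p=\lceil R^{-1700}\sqrt n\,\rceil,\qquad q=R^{590}p .$$

### 2.1 The large neighborhood and its obstructions

The algorithm runs in *phases*. A phase starts at $(x,y,s)\in\mathcal N$. With $\mu=x^Ts/(8n)$ and $v=\sqrt{xs/\mu}$ we have $v\ge 2e$ and $\|v\|^2=8n$. We multiply primal vectors by $v/x$ and dual slacks by $v/s$. From now on $z=(x,s)\in\mathbb R^{2n}$ denotes scaled vectors.

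The feasible points are the nonnegative points of $z^0+\mathcal L$, where $z^0=(v,v)$, $\mathcal L=W\times W^\perp$, and $W$ is the scaled null space of $A$. The phase must find a feasible point with
$$xs\ge e,\qquad x^Ts\le 2n. \tag{2}$$
Such a point lies in $\mathcal N$ and has at most a quarter of the previous gap.

The indices $i$ and $n+i$ are *partners* and form a *pair*. With $J(x,s)=(s,x)$ we have $\mathcal L^\perp=J\mathcal L$. Let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. For any positive diagonal $D$, projecting a vector onto $D^{-1}\mathcal L$ takes two systems (1). In particular, so does a product with $\Pi$.

The algorithm keeps a growing subspace $\mathcal M\subseteq\mathcal L^\perp$ of computed vectors. Then $J\mathcal M$ consists of known feasible directions, whose components $\Delta y$ are recovered by linearity. Put $g(z)=(z^0)^Tz-8n$. This equals $x^Ts$ at feasible points. The *obstructions* are the points of the closed convex set
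$$\mathcal C=\Big\{z\ge0:\ z-z^0\perp\mathcal M,\quad g(z)\le 2\sum_{i=1}^n\sqrt{x_is_i}-2n\Big\}.$$
Expanding $(z-z^0)^TJ(\bar z-z^0)=0$ gives
$$z^TJ\bar z=g(z)+g(\bar z)\qquad\text{for } z\in z^0+\mathcal M^\perp,\ \bar z\in z^0+J\mathcal M. \tag{3}$$

**Lemma 2.1** *Every $z\in\mathcal C$ satisfies $\|z\|_1\le6n$, $g(z)\le4n$ and $\frac12(z-z^0)^TJ(z-z^0)\ge n$. If $\mathcal C=\emptyset$, then every minimizer of $g$ over $\{\bar z\in z^0+J\mathcal M:\bar z>0,\ \bar x\bar s\ge e\}$ satisfies (2).*

**Proof:** For $z\in\mathcal C$ we have $2\|z\|_1-8n\le g(z)\le\|z\|_1-2n$, which gives the first two bounds. The third quantity equals $x^Ts-g(z)\ge\sum_i(\sqrt{x_is_i}-1)^2+n$.

A minimizer $\bar z$ exists by compactness, and $z^0$ is a Slater point. Let $\alpha_i\ge0$ be the multipliers of the constraints $\log(\bar x_i\bar s_i)\ge0$. The optimality conditions say that $z=(\alpha/\bar s,\alpha/\bar x)$ lies in $z^0+\mathcal M^\perp$ and that $\sqrt{x_is_i}=\alpha_i$. By (3), $g(z)=2\sum_i\sqrt{x_is_i}-g(\bar z)$. Since $z\notin\mathcal C$, we get $g(\bar z)<2n$. □

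Thus it suffices to enlarge $\mathcal M$ until no obstruction is left.

### 2.2 Orienting pairs

The next lemma uses target following [4]. Put $\omega=R^{5500}$.

**Lemma 2.2** *Let $f$ pairs be given, where $1\le f\le n/\omega^2$. Using $O(\omega\sqrt f)$ systems, we can enlarge $\mathcal M$ and select one index from each pair so that the selected components of every obstruction sum to at most $24n/\omega$.*

**Proof:** Suppose that $(x,s)$ is strictly feasible, $u\ge2e$, and $\|(u^2-xs)/u\|\le1$. Then $xs\ge u^2/2$. The Newton direction with $s\Delta x+x\Delta s=u^2-xs$ satisfies
$$\|\Delta x\Delta s\|\le\tfrac12\big\|(u^2-xs)/\sqrt{xs}\big\|^2\le1.$$
At step size $t\in[0,1]$ the products are $(1-t)xs+tu^2+t^2\Delta x\Delta s>0$. Hence the full step is strictly feasible, and after it $\|(u^2-xs)/u\|\le1/2$. If we now add to $u$ a nonnegative vector of norm at most $1/4$, this quantity stays at most $1$.

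Start from $z^0$ and $u=v$, and raise the $f$ given components of $u$ by $\omega$ in $\lceil4\omega\sqrt f\rceil$ steps. The final point $\bar z$ has $g(\bar z)\le\frac54\|u\|^2\le20n$, and $\bar x_j\bar s_j\ge\omega^2$ on the given pairs. Add $J(\bar z-z^0)$ to $\mathcal M$. From each pair select an index whose partner has value at least $\omega$ in $\bar z$. The claim follows from (3). □

We call this operation an *orientation*. The selected indices are *closed*, and their partners are *open*.

### 2.3 Properties of the proximity function

For $h>0$ consider the Huber kernel
$$\psi_h(t)=\frac{t^2}{2h}\quad(0\le t\le h),\qquad \psi_h(t)=t-\frac h2\quad(t\ge h).$$
Put $\gamma=R^2\sqrt n/8$ and $h(r)=r^2n/(16\gamma)$, so that $h(R^2)=4\gamma$. The proximity function $\Psi$ is a sum of two kinds of terms.

- For each index $i$ and each *radius* $r=2^l\lambda$ with $0\le l\le\lceil\log_2n\rceil$, there is an ordinary term $\psi_{h(r)}(z_i)$.
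- When $i$ is closed for the first time in the phase, we add the *closing term* $\psi_{h(R^{1100})}(R^{2400}z_i)$.

To *recenter* means to compute a minimizer $\hat z$ of $\Psi$ over $\mathcal C$ and to *release* every unreleased term $\psi_h$ whose argument at $\hat z$ is at least $h/2$. A released term is permanently replaced by its tangent at $\hat z$. This changes neither the value nor the gradient at $\hat z$, so $\hat z$ remains a minimizer.

Let $r_i$ be the smallest radius whose ordinary term at $i$ is unreleased. It exists by Lemma 2.1, and it never decreases.

In the next lemma, and in Sections 4.2 and 4.3, we assume that at most $R^{3100}$ orientations have been made, each of at most $n/\omega^2$ pairs. This is verified in Section 4.4.

**Lemma 2.3** *The values $\Psi(\hat z)$ are nonnegative, nondecreasing and $O(n\log n)$. At most $R^{-2197}\sqrt n$ closing terms are released, and*
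$$\sum_{i:\,r_i>\lambda}r_i^2\le R^3\sqrt n. \tag{4}$$

**Proof:** Initially $\Psi\ge0$. Shrinking $\mathcal C$ and adding terms cannot lower the minimum. Each term is at most its argument, and a released term is at most its argument minus $h/8$. By Lemmas 2.1 and 2.2, the arguments at $\hat z$ sum to $O(n\log n)$. Hence $\Psi(\hat z)$ and the sum of $h$ over the released terms are both $O(n\log n)$. If $r_i>\lambda$, the term of radius $r_i/2$ has been released. Since $r^2=2R^2h(r)/\sqrt n$, both bounds follow. □

Our local task is to eliminate the region
$$\mathcal R=\{z\in\mathcal C:\Psi(z)\le\Psi(\hat z)+\gamma\}.$$
An index $i$ is a *jump* of $z$ if $|z_i-\hat z_i|>h(r_i)$. A *move* is a vector $d=(z'-z)/\sqrt n$, where each of $z,z'$ either equals $\hat z$ or has belonged to $\mathcal R$ since the last recentering. The jumps of $d$ are those of $z$ and $z'$. Put $w_i=\max\{r_i,R^2\}$.

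**Lemma 2.4** *A move $d$ has at most $2R^{106}$ jumps, and:*

*(i) $\|d/w\|\le1$;*

*(ii) on the indices that have $r_i=\lambda$ and are not jumps, $d$ has norm at most $\lambda$;*

*(iii) on the indices with an unreleased closing term, $d$ has norm at most $R^{-1300}$.*

**Proof:** For $0\le t<h/2$ and $t+\Delta\ge0$, direct calculation gives
$$\psi_h(t+\Delta)-\psi_h(t)-\psi_h'(t)\Delta\ge\tfrac14\min\{\Delta^2/h,|\Delta|\}.$$
Let $z\in\mathcal R$ and $\Delta=z-\hat z$. By optimality, $\nabla\Psi(\hat z)^T\Delta\ge0$. Therefore
$$\sum_i\min\{\Delta_i^2/h(r_i),|\Delta_i|\}\le4\gamma .$$
So $z$ has at most $4\gamma/h(\lambda)=R^{106}$ jumps, each with $|\Delta_i|\le4\gamma$. It follows that $\sum_i\Delta_i^2/h(w_i)\le4\gamma$. Since $4\gamma h(r)=r^2n/4$, the triangle inequality gives (i) and (ii). The same argument for the closing terms gives (iii). □

## 3 A reusable predictor

This section has two parts. The first shows that a sketch is accurate with a probability high enough to permit adaptive reuse. The second constructs a matrix $T$ whose columns lie in $\mathcal L^\perp$, are approximately known, and nearly vanish on a given index set.

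### 3.1 Sketches

Let $\|E\|_\sharp$ be the largest Frobenius norm obtained by keeping at most $p$ columns of $E$ and at most $p$ entries in each of them. This is a norm, it can be evaluated by sorting, and $\|I_SEI_S\|_F\le\|E\|_\sharp$ whenever $|S|\le p$.

We use three standard facts on Gaussian variables [7, 14].

- The mean of $k$ independent squared standard Gaussians differs from $1$ by more than $t\in(0,1)$ with probability at most $2e^{-kt^2/8}$.
- A standard Gaussian $p\times q$ matrix has norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$.
- A standard Gaussian vector is farther than $t$ from a given set of probability at least $1/2$ with probability at most $e^{-t^2/2}$.

Let $G$ be a standard Gaussian $2n\times q$ matrix. The *sketch* $\Pi G$ costs $2q$ systems. It provides the estimate $q^{-1}M^T(\Pi G)(\Pi G)^TM'$ of any matrix $M^T\Pi M'$.

**Lemma 3.1** *Fix $2n\times2n$ matrices $M,M'$ of norm at most $K$. With probability at least $1-\exp(-n^{2/3}/2)$, the error of this estimate has $\sharp$-norm at most $\sqrt{\theta p}$.*

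**Proof:** Replace $M,M'$ by $\Pi M,\Pi M'$. Call $G_0$ typical if all entries of $M^T(G_0G_0^T/q-I)M'$ are $O(K^2\sqrt{\log n/q})$, and both $\|G_0^TMI_S\|$ and $\|G_0^TM'I_S\|$ are at most $2K\sqrt q$ for all $|S|\le p$. The first two facts, polarization and a union bound show that typical matrices have probability at least $1/2$.

By the third fact, with the stated probability $G=G_0+\Delta$, where $G_0$ is typical and $\|\Delta\|_F\le t=n^{1/3}$. Estimating column by column gives $\|M^TG_0\Delta^TM'\|_\sharp\le2K^2t\sqrt q$. Restricting to $p$ columns gives the same bound for $M^T\Delta G_0^TM'$. The error is therefore at most
$$O\big(K^2p\sqrt{\log n/q}\big)+4K^2t/\sqrt q+K^2t^2/q .$$
The first term is $o(\sqrt{\theta p})$. The other two are $O(n^{1/5})$, whereas $\sqrt{\theta p}\ge n^{0.239}$. □

### 3.2 Construction of the predictor

At the start of a phase we compute $L+1$ independent sketches. All calls of the following procedure in that phase use these same sketches. Ties are broken by fixed rules. The words open and closed now refer to the orientations of the current call.

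**Procedure 3.2** The input is a union $\Omega$ of pairs. Set $P=0$, a hypothesis for $\Pi$. For $l=1,\dots,L$, perform the following round.

1. If $l=1$, orient the pairs of $\Omega$. Otherwise orient, in one operation, all unoriented pairs containing an index that has been marked in $\theta L$ rounds. Let $B_l$ be the set of all open indices and $F_l$ the set of unoriented indices.

2. Put
$$V_l=(I_{B_l}PI_{B_l}+K^{-2}I)^{-1}I_{B_l}P,\qquad \Lambda_l=(I-V_l)I_{F_l},\qquad U_l=V_lI_{F_l}+I_{B_l}.$$

3. Estimate $U_l^T\Pi\Lambda_l$ by sketch $l$. This gives an estimate $\hat E_l$ of $E_l=U_l^T(\Pi-P)\Lambda_l$. Mark $j\in F_l$ if the $p$ entries of largest modulus in column $j$ of $\hat E_l$ have norm above $3\sqrt\theta$.

4. If Step 3 marked at least $p$ indices, form $Z$ by keeping these entries of the marked columns, normalizing each such column, and setting all other entries to zero. Replace $P$ by a minimizer of
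$$\big\|I_{B_l}\big(P'-P-\sqrt\theta K^{-4}U_lZ\Lambda_l^T\big)\big\|_F$$
over symmetric $P'$ with $0\preceq P'\preceq I$.

5. Draw $\lceil200\log n\rceil$ fresh standard Gaussian vectors $\xi\in\mathbb R^\Omega$. Also mark $j\in F_l$ if the mean of $\big((\Pi\xi)^T\Lambda_le_j\big)^2$ exceeds $\theta/(2H^2)$. Let $\Gamma_l$ be the set of indices marked in this round, and put $N_l=I-I_{\Gamma_l}$.

Finally define
$$T=\frac1L\sum_l\Pi\Lambda_lN_l,\qquad E=\frac1L\sum_lN_lE_lN_l .$$
Estimate $T$ by sketch $L+1$. Let $\hat T$ be a matrix of spectral norm at most $K$ that is nearest to this estimate in the $\sharp$-norm. Let $B=B_L$, and let $B'$ be the set of closed indices.

The matrices $T$ and $E$ are never formed. A product $T\tau$ or $T^T\zeta$ costs two systems.

Since $P^2\preceq P$ and $\sqrt t/(t+K^{-2})\le K/2$, we have $\|V_l\|\le K/2$. Hence $\Lambda_l$, $U_l$ and $T$ have norm at most $K$. The ranges of $V_l$ and $U_l$ lie in $\mathbb R^{B_l}$. For the matrix $P$ used in Step 2,
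$$I_{B_l}P\Lambda_l=K^{-2}V_lI_{F_l}. \tag{5}$$
Each index is marked in at most $\theta L$ rounds.

**Proposition 3.3** *With probability at least $1-1/n$, the following holds for each of the first $R^{2000}$ calls that has $|\Omega|\le2R^{105}\sqrt n$, even if $\Omega$ depends on the sketches. At most $R^{3600}\sqrt n$ pairs are oriented, the call costs $O(R^{8400}n^{1/4})$ systems, and*
$$H\|I_\Omega Te_j\|\le\sqrt\theta\ \text{ for all }j,\qquad \|\hat T-T\|_\sharp\le2\sqrt{\theta p},\qquad \|E\|_\sharp\le4\sqrt{\theta p}. \tag{6}$$

**Proof:** The *record* of a call lists the indices that have been opened or marked, with the rounds in which this happened. There are $\exp(O(n^{3/5}\log n))$ records of length at most $n^{3/5}$. For a fixed record, the matrices to which sketch $l$ is applied depend only on the sketches before $l$. By Lemma 3.1 and a union bound, with probability $1-o(1/n)$ all estimates belonging to all these records have error at most $\sqrt{\theta p}$.

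Also with probability $1-o(1/n)$, every mean in Step 5 lies between $1/2$ and $3/2$ times $\|I_\Omega\Pi\Lambda_le_j\|^2$. Assume both events. We show by induction on the rounds that the actual record has length at most $n^{3/5}$.

Suppose that the estimates so far were accurate and that $f$ pairs have been oriented. If Step 3 marks $k\ge p$ indices, then splitting them into groups of at most $p$ gives
$$\langle Z,E_l\rangle\ge3k\sqrt\theta-\lceil k/p\rceil p\sqrt\theta\ge k\sqrt\theta .$$
Moreover, $\langle Z,E_l\rangle=\langle U_lZ\Lambda_l^T,\Pi-P\rangle$ and $\|U_lZ\Lambda_l^T\|_F^2\le K^4k$. Step 4 projects onto a convex set containing $I_{B_l}\Pi$. It therefore lowers $\|I_{B_l}(\Pi-P)\|_F^2$ by at least $k\theta/K^4$. Opening an index raises this quantity by at most $1$. Thus Step 3 has made at most $Lp+K^4f/\theta$ marks in total.

Since $\|I_\Omega\Pi\Lambda_l\|_F^2\le K^2|\Omega|$, Step 5 makes at most $3K^2H^2|\Omega|/\theta$ marks per round. Consequently
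$$f\le|\Omega|+\frac1{\theta L}\Big(Lp+\frac{K^4f}\theta+\frac{3LK^2H^2|\Omega|}\theta\Big).$$
The coefficient of $f$ on the right is $R^{-52}$. Hence $f\le R^{3600}\sqrt n$, and there are at most $R^{4200}\sqrt n$ marks. The record is shorter than $n^{3/5}$, so the next estimate is accurate too.

The cost is $O(L\omega\sqrt f+L\log n)$. The first bound in (6) follows from Step 5, and the second from $\|T\|\le K$. The third follows from $\|\hat E_lN_l\|_\sharp\le3\sqrt{\theta p}$. □

We close the section by expressing $T$ through an inner product. Define linear maps into $\mathbb R^{4nL}$ by
$$\mathcal A\tau=L^{-1/2}\big(\Pi\Lambda_lN_l\tau,\ K^{-1}V_lI_{F_l}N_l\tau\big)_{l\le L},\qquad \mathcal Bu=L^{-1/2}\big(0,\ K^{-1}u_{B_l}\big)_{l\le L},$$
$$\Phi(\phi)=L^{-1/2}\big(\phi_{\bar\Omega},\ K\phi_B\big)_{l\le L}.$$
Then $\|\mathcal A\|\le2K$, $\|\mathcal B\|\le1/K$ and $\|T\tau\|\le\|\mathcal A\tau\|$.

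**Lemma 3.4** *Let $u$ vanish on $B'$. For every $\tau$ and every $\phi\in\mathcal L^\perp$,*
$$\big|u^TT\tau-\langle\mathcal A\tau,(\mathcal A+\mathcal B)u\rangle-u^TE\tau\big|\le\sqrt\theta\,\|\mathcal A\tau\|\,\|u\|, \tag{7}$$
$$\big|\phi^Tu-\langle\Phi(\phi),(\mathcal A+\mathcal B)u\rangle-\phi_\Omega^TTu\big|\le\theta\sum_i|\phi_iu_i|. \tag{8}$$

**Proof:** For each $l$ we have
$$u=\Lambda_lN_lu+U_lN_lu+u_{\Gamma_l},$$
and the $l$th block of $(\mathcal A+\mathcal B)u$ is $L^{-1/2}(\Pi\Lambda_lN_lu,\ K^{-1}U_lN_lu)$. Take the inner product of the decomposition with $\Pi\Lambda_lN_l\tau$, use (5), and average over $l$. The expression in (7) becomes the average of $u_{\Gamma_l}^T\Pi\Lambda_lN_l\tau$. Taking the inner product with $\phi=\Pi\phi$ instead, the expression in (8) becomes the average of $\phi^Tu_{\Gamma_l}$. Each index lies in at most $\theta L$ of the sets $\Gamma_l$. This gives (8) directly, and (7) by the Cauchy–Schwarz inequality. □

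## 4 A randomized predictor-corrector method

This section has four parts. We state the algorithm, bound the failures of its predictor and corrector steps, and then count the systems. Both steps act on obstructions. The feasible iterate changes only at the end of a phase.

### 4.1 The algorithm

A phase is divided into *batches*. Each batch begins with a call of Procedure 3.2, in which $\Omega$ consists of the indices with $r_i>\lambda$ and their partners.

During the batch we use a fixed diagonal scaling $D$. Its entries are $H$ on $B\cap\Omega$ and $\sqrt K$ on $B\setminus\Omega$. The partners of these indices get the reciprocal values, and all other entries are $1$. Thus $JDJ=D^{-1}$. For $\zeta\in\mathbb R^{2n}$ write the orthogonal decomposition
$$D^{-1}\zeta=\pi(\zeta)+\rho(\zeta),\qquad\pi(\zeta)\in D^{-1}\mathcal L,\quad\rho(\zeta)\in D\mathcal L^\perp=JD^{-1}\mathcal L .$$
To *learn* $\zeta$ means to compute this decomposition and to add $D^{-1}\rho(\zeta)$ and $D^{-1}J\pi(\zeta)$ to $\mathcal M$. Afterwards,
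$$\zeta'\perp\mathcal M\quad\text{implies}\quad\rho(\zeta')\perp\rho(\zeta)\ \text{ and }\ \rho(\zeta')\perp J\pi(\zeta). \tag{9}$$

A few indices are treated exactly. Let $Y$ consist of the indices that have a released closing term, or have $r_i>R^{1100}$, or lie outside $\Omega$ and have $r_i>R^{20}$. Let
$$X=Y\cup\{i\notin\Omega:r_i>R^2\}.$$
The working model $\tilde T$ has the rows of $T$ on $X$, zero rows on $\Omega\setminus X$, and the rows of $\hat T$ elsewhere.

The batch also maintains a growing index set $S$ and a growing subspace $\mathcal Z\subseteq\mathbb R^S$. Define
$$\mathcal T=\{\tau\perp\mathcal Z:\ \|\tau\|\le1,\ \|\tau_{\bar S}\|_1\le R^{54}\},$$
$$\ell(\tau,z)=n^{-1/2}\big[(\hat z-z^0)^TT\tau+(z-\hat z)^T\tilde T\tau\big],$$
$$\mathcal V=\{z\in\mathcal R:\ \ell(\tau,z)\le R^{-38}\text{ for all }\tau\in\mathcal T\}.$$
So $\mathcal V$ is the part of $\mathcal R$ that the model does not expect to remove by adding a vector $T\tau$ to $\mathcal M$. If $\mathcal V$ is empty and $\mathcal R$ is not, the minimax theorem gives one $\tau\in\mathcal T$ with $\ell(\tau,\cdot)>R^{-38}$ on all of $\mathcal R$.

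**Algorithm 4.1 (one phase)**

Compute the $L+1$ sketches, set $\mathcal M=\{0\}$, and recenter. Then repeat the following batch.

1. Form $\Omega$, run Procedure 3.2, and recenter. Set $S=\{i\notin\Omega:r_i>\lambda\}$ and $\mathcal Z=\{0\}$.

2. While $|S|\le p/2$, perform the following iteration.

   **Preparation.** For each $i\in X$ not yet treated in this batch, learn $e_i$ and compute $T^Te_i$. Compute $T^T(\hat z-z^0)$.

   **Corrector step.** If $\mathcal V\ne\emptyset$, choose $z\in\mathcal V$ and learn $z-z^0$. If $\mathcal V$ is still nonempty, the step *fails*. In that case choose $z'\in\mathcal V$, learn $z'-z^0$, add the jumps of $z$ and $z'$ to $S$, and end the iteration.

   **Predictor step.** If $\mathcal R\ne\emptyset$, choose $\tau\in\mathcal T$ with $\ell(\tau,\cdot)>R^{-38}$ on $\mathcal R$, and add $T\tau$ to $\mathcal M$. If $\mathcal R$ is still nonempty, the step *fails*. In that case choose $z\in\mathcal R$, and add to $S$ its jumps and all $i$ with $|\tau_i|>R^{-160}$. Then add $\tau_S$ to $\mathcal Z$ and end the iteration.

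   **Update.** Now $\mathcal R=\emptyset$. Recenter, and add to $S$ all $i\notin\Omega$ with $r_i>\lambda$.

When a recentering finds $\mathcal C=\emptyset$, stop and return the point given by Lemma 2.1.

### 4.2 The predictor step

Fix a batch in which (6) holds. A failure adds at most $R^{215}$ indices to $S$. Hence $S^*$, the value of $S$ just after the last failure of the batch, has at most $p$ elements. For $\tau\in\mathbb R^{S^*}$ define the *defect* $\chi(\tau)\ge 0$ by
$$\chi(\tau)^2=H^2\|I_\Omega T\tau\|^2+\|I_{S^*}(\hat T-T)\tau\|^2+\|I_{S^*}E\tau\|^2 .$$
By (6), this quadratic form has trace at most $21\theta p$.

Consider a failure, with $S$ already enlarged, and a move $d$ whose jumps lie in $S$. By Lemma 2.4, $d$ has norm at most $H$ on $\Omega\setminus X$, at most $R^2$ outside $\Omega\cup X$, and at most $\lambda$ outside $\Omega\cup S$. Splitting $\tau=\tau_S+\tau_{\bar S}$ and using (6), we obtain for every $\tau$
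$$|d^T(\tilde T-T)\tau|\le2R^2\chi(\tau_S)+2K\lambda\|\tau\|+2KR^2\|\tau_{\bar S}\|+\sqrt\theta\,\|\tau_{\bar S}\|_1. \tag{10}$$

**Lemma 4.2** *The predictor step fails at most $R^{81}\theta p$ times in the batch.*

**Proof:** At a failure we have $(z-z^0)^TT\tau=0$ and $\ell(\tau,z)>R^{-38}$. So the left side of (10) exceeds $R^{-38}$ for $d=(z-\hat z)/\sqrt n$. After $S$ is enlarged, $\|\tau_{\bar S}\|^2\le R^{-160}R^{54}$. The last three terms of (10) are then $O(R^{-39})$, and hence $\chi(\tau_S)\ge R^{-40}/4$.

Since $\tau\perp\mathcal Z$ and $\mathcal Z\subseteq\mathbb R^S$, the vectors $\tau_S$ from different failures are orthogonal. They have norm at most $1$, so their squared defects sum to at most $21\theta p$. □

### 4.3 The corrector step

A sequence $(a_k)$ has *Bessel bound* $\beta$ if $\sum_ka_ka_k^T\preceq\beta I$. In that case, for every matrix $M$ and every $t>0$,
$$\#\{k:\|Ma_k\|>t\}\le\beta\|M\|_F^2/t^2. \tag{11}$$
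We need a technical result. Its first part is the Rademacher–Menshov argument.

**Lemma 4.3** *Let $P_1\preceq\dots\preceq P_t$ be orthogonal projections, where $t\le n$, and let $(a_k)$ have Bessel bound $\beta\ge1$.*

*(i) The sequences $(P_ka_k)$ and $((I-P_k)a_k)$ have Bessel bound $O(\beta\log^2n)$.*

*(ii) Let $M$ have $\nu$ columns and $\|M\|\le n^2$. Suppose that for each $k$ there is $\xi_k$ with $\|\xi_k\|\le1$ and $\|(I-P_k)(a_k-M\xi_k)\|\le2$. Then $\|(I-P_k)a_k\|\le4$ for all but $O(\nu\beta\log^3n)$ values of $k$.*

**Proof:** Put $P_0=0$, and $P_Q=P_j-P_i$ for a dyadic interval $Q=(i,j]$. Each $P_k$ is a sum of $O(\log n)$ projections $P_Q$. Intervals of equal length give mutually orthogonal projections. For a unit vector $u$ we therefore have
$$\sum_k(u^TP_ka_k)^2\le O(\log n)\sum_Q\sum_k(u^TP_Qa_k)^2\le O(\beta\log n)\sum_Q\|P_Qu\|^2=O(\beta\log^2n).$$
This proves (i).

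For (ii), let $\beta'\ge1$ be the resulting bound for $f_k=(I-P_k)a_k$, and put
$$C_k=\beta'I+\sum_{j>k}M^Tf_jf_j^TM.$$
Suppose that $\|f_k\|>4$. Then $f_k^TM\xi_k\ge\|f_k\|^2/2$ and $\|(I-P_k)M\xi_k\|\le\frac32\|f_k\|$. Since $f_j=(I-P_k)f_j$ for $j>k$, we get $\xi_k^TC_k\xi_k\le3\beta'\|f_k\|^2$. By the Cauchy–Schwarz inequality,
$$\frac{\det C_{k-1}}{\det C_k}=1+f_k^TMC_k^{-1}M^Tf_k\ge1+\frac{\|f_k\|^2}{12\beta'}\ge1+\frac1{\beta'} .$$
The other ratios are at least $1$, and $\det C_0/\det C_t\le(1+n^4)^\nu$. The claim follows. □

Let $\Sigma$ be the sum of $r_i^2$ over all $i\notin\Omega$ with $r_i>\lambda$, taken at the end of the batch. Lemma 2.3 gives
$$|Y|\le R^{-40}\Sigma+2R^{-2197}\sqrt n,\qquad |X|\le R^{-4}\Sigma+2R^{-2197}\sqrt n. \tag{12}$$
We can now state the main estimate.

**Theorem 4.4** *The corrector step fails at most $R^{247}\theta p+2R^{-5}\Sigma+2R^{-2162}\sqrt n$ times in the batch.*

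**Proof:** For the $k$th failure put $d_k=(z'-z)/\sqrt n$ and $\rho_k=\rho(d_k)$. Let $S_k$ and $\mathcal Z_k$ be the values of $S$ and $\mathcal Z$ just after it. The failure adds at most $2R^{106}$ indices to $S$. So every unit vector of $\mathbb R^{S_k}\cap\mathcal Z_k^\perp$ belonged to $\mathcal T$ when $z$ and $z'$ were chosen. Since both points were in $\mathcal V$ and $\mathcal T=-\mathcal T$,
$$|d_k^T\tilde T\tau|\le2R^{-38}\|\tau\|\qquad\text{for }\tau\in\mathbb R^{S_k}\cap\mathcal Z_k^\perp, \tag{13}$$
where $\tilde T$ is the model at that time. We show that the $\rho_k$ are orthogonal and not small, and then that (13) forces most of them to be small.

*Step 1: the residuals.* Let $d_k'$ be the part of $d_k$ outside $Y\cup(S_k\setminus(\Omega\cup B'))$. Each index in its support is open and in $\Omega$, or is closed, or lies outside $\Omega\cup S_k\cup B'$. Apply parts (i), (iii) and (ii) of Lemma 2.4 to these three groups. We get
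$$\|D^{-1}d_k'\|\le R^{1100}/H+HR^{-1300}+\lambda\le3\lambda. \tag{14}$$
Together with Lemma 2.4(i), this shows that $\bar d=(d_k)_{\bar X}$ satisfies $\|D^{-1}\bar d\|\le2R^2$.

Put $\zeta=(z-z^0)/\sqrt n$ and $\zeta'=\zeta+d_k$. The vectors $\zeta$ and $e_i$, $i\in X$, were learned before $z'$ was chosen. By Lemma 2.1 and (9),
$$1\le\tfrac12\zeta'^TJ\zeta'=\pi(\zeta')^TJ\rho(\zeta')=\pi(\bar d)^TJ\rho(\zeta')\le2R^2\|\rho(\zeta')\| .$$
Also $\rho(\zeta')\perp\rho(\zeta)$, so $\|\rho_k\|\ge\|\rho(\zeta')\|$. The vectors $e_i$, $i\in X$, were learned before $z$ as well, so (9) gives $\|\rho_k\|^2=\rho_k^T\rho(\bar d)$. Thus
$$\tfrac12R^{-2}\le\|\rho_k\|\le2R^2. \tag{15}$$
Both $\zeta$ and $\zeta'$ are learned before any later failure. By (9), the $\rho_k$ are mutually orthogonal. In particular, there are at most $n$ of them.

*Step 2: removing the indices of $Y$.* From now on take $Y$, $r$ and $w$ at the last failure of the batch. This preserves (14) and Lemma 2.4(i). Put $S_k'=S_k\setminus(\Omega\cup B'\cup Y)$. We apply Lemma 4.3(ii) to $a_k=(R^{15}\rho_k,0)$ and the projections onto the nested spaces
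$$\{(R^{15}\rho(u),\,u/w):u\in\mathbb R^{S_k'}\}.$$
We take $M\xi=(12\sqrt nR^{15}\rho(\xi),0)$ for $\xi\in\mathbb R^Y$, and $\xi_k=(d_k)_Y/(12\sqrt n)$. By Lemma 2.1, Lemma 2.4(i), (14) and (15), the hypotheses hold with $\beta=4R^{34}$.

So for all but $R^{35}|Y|$ values of $k$ there is $u_k\in\mathbb R^{S_k'}$ with $\|u_k/w\|\le4$ and $\|\rho(d_k-u_k)\|\le4R^{-15}$. In particular,
$$\|u_k\|\le4R^{20},\qquad|\phi^T(d_k-u_k)|\le4R^{-15}\|D\phi\|\quad\text{for all }\phi\in\mathcal L^\perp. \tag{16}$$

*Step 3: a combination of columns of $T$ that imitates $\rho_k$.* Put $\phi_k=D^{-1}\rho_k/\|\rho_k\|\in\mathcal L^\perp$ and $\Phi_k=\Phi(\phi_k)$. The vectors $D\phi_k$ are orthonormal. By the choice of $D$, the sequences $(\phi_k)$ and $(\Phi_k)$ have Bessel bounds $H^2$ and $2K$, respectively. Let $\tau_k$ minimize
$$\|\Phi_k-\mathcal A\tau\|^2+R^{-58}\|\tau\|^2\qquad\text{over }\tau\in\mathbb R^{S_k}.$$
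Put $f_k=\Phi_k-\mathcal A\tau_k$, and let $\tau_k'$ be the projection of $\tau_k$ onto $\mathcal Z_k^\perp$. It lies in $\mathbb R^{S_k}$.

The vector $(\mathcal A\tau_k,R^{-29}\tau_k)$ is the projection of $(\Phi_k,0)$ onto a space that grows with $k$. Hence $\|f_k\|$ and $\|\mathcal A\tau_k\|$ are at most $\sqrt{2K}$, and $\|\tau_k'\|\le\|\tau_k\|\le2R^{35}$. Moreover,
$$\langle f_k,\mathcal Au\rangle=R^{-58}\tau_k^Tu\qquad\text{for }u\in\mathbb R^{S_k}. \tag{17}$$
By Lemma 4.3(i), $(f_k)$ has Bessel bound $R^{13}$. Using that lemma also for the nested spaces $\mathcal Z_k$, we see that $(\tau_k)$ and $(\tau_k')$ have Bessel bound $R^{71}$.

Let $S^+=\{i\notin\Omega:r_i>R^2\}$. By (11), each inequality below holds except for the stated number of values of $k$.

| | Inequality | Exceptions | Source of the Frobenius bound |
|---|---|---|---|
| (a) | $\lVert\tau_k-\tau_k'\rVert\le R^{-47}$ | $R^{246}\theta p$ | the final $\mathcal Z$ has dimension at most $R^{81}\theta p$ |
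| (b) | $\chi(\tau_k')\le R^{-23}$ | $21R^{117}\theta p$ | the trace of $\chi^2$ |
| (c) | $\lVert I_{S^*}T^TI_\Omega\phi_k\rVert\le R^{-23}$ | $R^{46}\theta p$ | the first bound in (6) |
| (d) | $\lVert w\,(\mathcal B^Tf_k)_{S^+}\rVert\le R^{-3}$ | $R^{-5}\Sigma$ | $\sum_{i\in S^+}w_i^2\lVert\mathcal Be_i\rVert^2\le\Sigma/K^2$ |

By (12), the exceptions of Steps 2 and 3 together do not exceed the bound in the theorem.

*Step 4: every failure is an exception.* Suppose that $k$ is not an exception, and drop the subscript. Write $\approx$ for equality up to $O(R^{-3})$, and put $a=(\mathcal A+\mathcal B)u$. We claim that
$$\|\rho\|=\phi^Td\approx\phi^Tu\approx\langle\Phi,a\rangle\approx\langle\mathcal A\tau,a\rangle\approx\langle\mathcal A\tau',a\rangle\approx u^TT\tau'\approx d^TT\tau'\approx d^T\tilde T\tau'\approx0 .$$
We justify the eight relations in order.

1. Use (16) and $\|D\phi\|=1$.
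2. Use (8) and (c). Here $\sum_i|\phi_iu_i|\le\|u\|$, because $D_{ii}\ge1$ on the support of $u$.
3. The difference is $\langle f,\mathcal Au\rangle+\langle f,\mathcal Bu\rangle$. The first term is $O(R^{-58+35+20})$ by (17). In the second, $u_{S^+}$ contributes at most $4R^{-3}$ by (d). The rest of $u$ has norm at most $4R^2$ and contributes at most $4R^2\sqrt{2K}/K=O(R^{-4})$.
4. By (a), the difference is $O(K^2R^{20}R^{-47})$.
5. Use (7) and (b), noting that $\|\mathcal A\tau'\|\le2R^6$ by (a).
6. Use (16) and $\|DT\tau'\|\le\sqrt K\|\mathcal A\tau'\|+\chi(\tau')\le3R^{12}$.
7. Use (10) and (b). Here $\tau'$ is supported on $S_k$, and $K\lambda\|\tau'\|=O(R^{-4})$.
8. Use (13).

Thus $\|\rho_k\|=O(R^{-3})$, which contradicts (15). □

### 4.4 Complexity of the algorithm

**Theorem 4.5** *With probability at least $1-1/n$, Algorithm 4.1 stops after $O(\sqrt n/R)$ Newton systems. Whenever it stops, its output is feasible and satisfies (2).*

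**Proof:** The second claim follows from Lemma 2.1, since $\mathcal M\subseteq\mathcal L^\perp$ always holds.

Assume the event of Proposition 3.3, and consider the first $\nu\le R^{2000}$ batches. The assumption of Section 2.3 holds in them by induction. Indeed, if it holds before a batch, then (4) gives $|\Omega|\le2R^{105}\sqrt n$. The batch then makes at most $L$ orientations, each of at most $R^{3600}\sqrt n\le n/\omega^2$ pairs, and (6) holds.

An index that contributes to $\Sigma$ in one batch belongs to $\Omega$ in all later batches. By (4), the values of $\Sigma$ therefore sum to at most $R^3\sqrt n$. By Lemma 4.2 and Theorem 4.4, the total number $\varphi$ of failures satisfies
$$\varphi\le2R^{247}\theta\,\nu p+3R^{-2}\sqrt n. \tag{18}$$
An iteration without failure either ends the phase or raises $\Psi(\hat z)$ by at least $\gamma$. By Lemma 2.3 there are $O(R^{-2}\sqrt n\log n)$ such iterations.

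Every batch except possibly the last ends with $|S|>p/2$. By (4), at most $R^{105}\sqrt n$ indices in total enter the sets $S$ because of their radius. Hence
$$(\nu-1)\frac p2\le R^{105}\sqrt n+R^{215}\varphi\le2R^{-38}\nu p+R^{214}\sqrt n .$$
It follows that $\nu p\le R^{215}\sqrt n$ and $\nu\le R^{1915}$. So the phase ends before batch $R^{2000}$, and (18) gives $\varphi\le\sqrt n/R$.

It remains to add up the systems.

- The sketches cost $2(L+1)q=O(R^{-10}\sqrt n)$.
- The calls of Procedure 3.2 cost $O(R^{10400}n^{1/4})$, and $n^{1/4}\ge R^{25000}$.
- By (12), the indices in the sets $X$ cost $O(\sqrt n/R)$.
- Each of the $O(\sqrt n/R)$ iterations uses $O(1)$ further systems.

The total is $O(\sqrt n/R)$. □

**Proof of Theorem 1.1:** We need at most $\lceil\log_4((x^0)^Ts^0/\varepsilon)\rceil$ phases. If a phase exceeds the bound of Theorem 4.5, or calls for an orientation of more than $n/\omega^2$ pairs, restart it with new random vectors. The expected number of attempts per phase is at most $2$.

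If $n$ is below the absolute constant assumed in Section 2, compute $\mathcal M=\mathcal L^\perp$ with $O(1)$ systems in each phase. Then $\mathcal C=\emptyset$ by Lemma 2.1, because $\zeta^TJ\zeta=0$ on $\mathcal L$. □

## 5 Conclusions

Starting from a point of the large neighborhood, an expected number $O(n^{1/2-\delta})$ of ordinary Newton systems, with $\delta=10^{-5}$, suffices to divide the duality gap by four and stay in the neighborhood. Hence the $\sqrt n$ bound is not forced by the information that Newton systems provide to a randomized method. A lower bound of that order must restrict the randomness, the memory, the choice of systems, or the computation between them.

Two questions remain open. One is the best exponent, since our estimates are wasteful. The other is whether the auxiliary convex programs can be replaced by cheap updates, so that the saving in Newton systems becomes a saving in time.

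## References

[1] W. Ai and S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM J. Optim.*, 16 (2005), pp. 400–417.

[2] P. Christiano, J.A. Kelner, A. Mądry, D.A. Spielman and S.-H. Teng, Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, *Proc. STOC*, 2011.

[3] A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica*, 19 (1999), pp. 175–220.

[4] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, *Ann. Oper. Res.*, 62 (1996), pp. 197–231.

[5] S. Jiang, R. Kyng and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403, 2026.

[6] I. Karmarkar, L. O'Carroll and A. Sidford, Solving zero-sum games with fewer matrix-vector products, *Proc. FOCS*, 2025.

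[7] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, Providence, 2001.

[8] Y.T. Lee and A. Sidford, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves, arXiv:1910.08033, 2019.

[9] A. Mądry, Navigating central path with electrical flows: from flows to matchings, and back, *Proc. FOCS*, 2013.

[10] M. Mut and T. Terlaky, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes, Optimization Online, 2014.

[11] J.M. Peng, T. Terlaky and Y.B. Zhao, A predictor-corrector algorithm for linear optimization based on a specific self-regular proximity function, preprint, 2003.

[12] J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Math. Programming*, 40 (1988), pp. 59–93.

[13] M.J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.*, 62 (1996), pp. 233–252.

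[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[15] A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, *Proc. STOC*, 2025.
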